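\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Relaxation orders for GNEPs with quasi-linear constraints]
{Worst-case relaxation orders for generalized Nash equilibrium problems
with quasi-linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
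Choi, Nie, Tang and Zhong solve generalized Nash equilibrium problems (GNEPs)
with quasi-linear constraints by applying Moment-SOS relaxations to branches of
the KKT set. We study how large the relaxation order must be. Consider generic
GNEPs with $n$ variables, quadratic objectives, at most $m$ constraints of a
fixed degree $d\ge2$, and at most $K$ KKT points per branch, where
$m\ge(d+3)n$ and $K<(d+1)^n$. Assume that each player has at least as many
constraints as variables and controls fewer than half of the variables, and
that one player is scalar. We prove that the worst-case order is
\[
\max\{dn/2,\ d\log_{d+1}(K+1)\}+O(\sqrt{n\ln m}).
\]
If $K\le(d+1)^{n/2}$ and $m$ is superpolynomial and subexponential in $n$, it is
$dn/2+(1+o(1))\sqrt{d(d+2)\,n\ln m/6}$. Earlier upper bounds give about $dn$.
The lower bounds hold on open sets of strongly convex games. We also construct
games with $3n$ branches whose relaxations are, up to a factor $O(n)$, at least
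as large as the list of all active sets.
\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), each of $N$ players minimizes
a cost over a set that depends on the choices of the others. Player $i$ controls
$x_i\in\re^{n_i}$. We write $x=(x_1,\ldots,x_N)=(x_i,x_{-i})$ and
$n=n_1+\cdots+n_N$. The constraints are {\it quasi-linear} if player $i$ solves
\begin{equation}\label{eq:GNEP}
\mbox{F}_i(x_{-i}):\
\left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i}} & f_i(x_i,x_{-i})\\
\st & g_i(x)\coloneqq A_ix_i-b_i(x_{-i})\ge0,
\end{array}\right.
\end{equation}
where $A_i$ is a constant $m_i\times n_i$ matrix, and $f_i$ and the entries
$b_{i,j}$ of $b_i$ are polynomials. A point $x$ is a {\it generalized Nash
equilibrium} (GNE) if every $x_i$ minimizes $\mbox{F}_i(x_{-i})$. We assume
throughout that $m_i\ge n_i=\rank A_i$. We call the GNEP {\it strongly convex}
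if every $f_i$ is strongly convex in $x_i$.

Choi, Nie, Tang and Zhong \cite{CNTZ} compute GNEs with the partial Lagrange
multiplier expressions (pLMEs) of \cite{NYZ}. Let $\mc P$ be the set of tuples
$J=(J_1,\ldots,J_N)$ in which $J_i$ labels $n_i$ linearly independent rows of
$A_i$. These rows form a matrix $A_{i,J_i}$, and the pLME is
\[
(\lambda_{i,j}(x))_{j\in J_i}\coloneqq A_{i,J_i}^{-T}\nabla_{x_i}f_i(x).
\]
The {\it branch} $\mc K_J\subseteq\re^n$ is given by $\Phi_J=0$ and
$\Psi_J\ge0$, where
\begin{equation}\label{eq:branch}
\begin{aligned}
\Phi_J&\coloneqq(\lambda_{i,j}\,g_{i,j}:\ i\in[N],\ j\in J_i),\\
\Psi_J&\coloneqq\{\lambda_{i,j}: i\in[N],\ j\in J_i\}\cup
\{g_{i,j}: i\in[N],\ j\in[m_i]\}.
\end{aligned}
\end{equation}
The KKT set is the union of the branches \cite[Theorem~3.4]{CNTZ}. It contains
all GNEs, and for convex GNEPs it contains nothing else. On each branch, the
method starts by solving
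\begin{equation}\label{eq:theta}
\min\ \theta(x)\coloneqq[x]_1^T\Theta[x]_1\quad\st\quad x\in\mc K_J,
\end{equation}
with $[x]_1=(1,x)$ and a generic matrix $\Theta\succ0$. Further KKT points are
found by minimizing or maximizing $\theta$ under one extra constraint
$\theta\ge c$ or $\theta\le c$. When $\Phi_J$ has finitely many real zeros, the
Moment-SOS hierarchy solves each of these problems at a finite order
\cite[Theorem~5.2]{CNTZ}. That theorem does not estimate the order. The moment
matrix of order $k$ has $\binom{n+k}{k}$ rows, so the order governs the cost of
a branch. This paper asks how small an order can be guaranteed.

Several bounds are known for optimization over finite varieties. Interpolation
at all points of the variety gives the bounds of Lasserre \cite{Las} and Laurent
\cite{Lau} for grids. They were extended to systems without zeros at infinity by
Hua and Qu \cite{HQ}, and to finite semialgebraic sets by Baldi, Krick and
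Mourrain \cite{BKM}. For quadratic objectives and constraints of degree $d$,
this approach gives the order $dn+O(d)$ for \eqref{eq:theta}.

More is known on the cube $\{0,1\}^n$. Without inequality constraints, an order
of about $n/2$ suffices for objectives of bounded degree \cite{FSP,STKI}; see
\cite{BGP} for certificates with multipliers. With inequality constraints, the
full order $n+1$ can be necessary. Cheung \cite{Che} showed this with one
constraint and $2^n-1$ feasible points. Kurpisz, Lepp\"anen and Mastrolilli
\cite{KLM} showed it with $2^n$ constraints and no feasible point. Grigoriev's
knapsack system \cite{Gri} is infeasible and needs an order of about $n/2$. For
one particular infeasible system, Kurpisz \cite{Kur} obtained the upper bound
$n/2+O(\sqrt{n\ln n})$. Sum-of-squares lower bounds for approximate equilibria
of bimatrix games are given in \cite{KM}.

\subsection*{Contributions}
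The two examples above that need the full order have exponentially many feasible
points or exponentially many constraints. We show that this is unavoidable, and
we measure the effect of each of the two quantities.

Consider generic GNEPs with quadratic objectives and at most $m$ constraints of
degree $d\ge2$, whose branches contain at most $K$ points each. Here
$m\ge(d+3)n$ and $K<(d+1)^n$. Assume that
\begin{equation}\label{eq:dims}
n_N=1,\qquad n_i<n/2\quad(i\in[N]).
\end{equation}
For instance, there may be $n\ge3$ scalar players, or three players of
dimensions $(r,r,1)$. Let $\omega$ be the smallest order that solves
\eqref{eq:theta} for all these GNEPs. Our results are as follows.

\begin{itemize}
\item For fixed $d$, we prove
\[
\omega=\max\Big\{\frac{dn}{2},\ d\log_{d+1}(K+1)\Big\}+O(\sqrt{n\ln m}).
\]
If $K\le(d+1)^{n/2}$, $\ln m=o(n)$ and $\ln m/\ln n\to\infty$, then
\[
\omega=\frac{dn}{2}+(1+o(1))\sqrt{\frac{d(d+2)}{6}\,n\ln m}.
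\]
Theorem~\ref{thm:main} gives explicit bounds for every $n$.

\item The lower bounds hold on nonempty open sets of strongly convex GNEPs. So
no genericity or convexity assumption on the players' problems removes them. The
bounds that do not involve $K$ come from games with no GNE, and they hold for
every $\Theta$ and on every branch.

\item The upper bound needs only $n_i\le n/2$ in place of \eqref{eq:dims}, and
it extends to generic data of any degrees (Theorem~\ref{thm:upper}). When $m$
and $K$ are subexponential, it asymptotically halves the interpolation bound.

\item There are far fewer branches than active sets \cite[Table~1]{CNTZ}. We
show that this saving can be lost inside the relaxations. We give games with
$3n$ branches and $(3n+1)2^{n-1}$ active sets in which refuting one branch takes
moment matrices with at least $2^{n-1}$ rows in total, however its
complementarity equations are split (Theorem~\ref{thm:active}).

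\item The same proofs give upper and lower bounds for the Lasserre hierarchy on
$\{0,1\}^n$ with quadratic inequalities (Corollary~\ref{cor:cube}).
\end{itemize}

We build on three known ideas. Counting the negative weights of a functional on
a finite set is due to Blekherman, Gouveia and Pfeiffer \cite[Section~2]{BGP}.
The Hilbert function inequality for subsets of a grid is due to Z.~Nie and Wang
\cite{NW}; see also \cite{KS}. Hiding a positive measure behind very shallow
cuts is the mechanism of the examples in \cite{KLM}, where each cut removes one
point. Our cuts remove exponentially many points, and they are realized by games
in a way that survives perturbation.

Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:upper} proves the
upper bound, and Section~\ref{sec:lower} constructs the hard GNEPs.
Section~\ref{sec:worst} combines the two and gives the consequences.
Section~\ref{sec:con} discusses what remains open.

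\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We write $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The space of real
polynomials of degree at most $t$ is $\re[x]_t$, and $[x]_t$ is the vector of
its monomials. For a finite set $S\subseteq\cpx^n$, let $H_S(t)$ be the
dimension of the space of restrictions of $\cpx[x]_t$ to $S$, and let
\[
c_S(t)\coloneqq|S|-H_S(t).
\]
Once the dimensions, the numbers $m_i$ and the degree bounds are fixed, the data
$(f_i,A_i,b_i)_{i\in[N]}$ range over a real vector space. A property is
{\it generic} if it holds outside a proper algebraic subset of this space. An
{\it open set} of GNEPs is open in the Euclidean topology of this space.

\subsection{Moment relaxations}
A vector $y$ indexed by the monomials of degree at most $2k$ defines a linear
functional $q\mapsto\langle q,y\rangle$ on $\re[x]_{2k}$. The localizing matrix
$L_\psi^{(k)}[y]$ represents the quadratic form
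$q\mapsto\langle\psi q^2,y\rangle$ on $\re[x]_{k-\lceil\deg(\psi)/2\rceil}$. The
moment matrix is $M_k[y]=L_1^{(k)}[y]$. The relaxation of order $k$ for
minimizing $f$ subject to $\Phi=0$ and $\Psi\ge0$ is
\begin{equation}\label{eq:mom}
\left\{\begin{array}{cl}
\min&\langle f,y\rangle\\
\st&\langle1,y\rangle=1,\quad L_\phi^{(k)}[y]=0\ (\phi\in\Phi),\\
&M_k[y]\succeq0,\quad L_\psi^{(k)}[y]\succeq0\ (\psi\in\Psi).
\end{array}\right.
\end{equation}
We only consider orders $k\ge d_1$, where $d_1$ is half of the largest degree in
the problem, rounded up. The relaxation is {\it exact} if it has the same
optimal value as the problem, with the value $+\infty$ for infeasibility. A
feasible $y$ truncates to a feasible vector of every lower order, so exactness
persists when $k$ grows.

Let $d_0$ be half of the largest degree in $\Phi\cup\Psi$, rounded up.
Algorithm~5.1 of \cite{CNTZ} stops when \eqref{eq:mom} is infeasible or its
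optimizer satisfies the {\it flat truncation} condition
$\rank M_s[y]=\rank M_{s-d_0}[y]$ for some $s\in[d_1,k]$. Both events imply
exactness.

\subsection{Regular tuples}
Fix positive integers $\delta_1,\ldots,\delta_n$. Consider tuples
$\Phi=(\phi_1,\ldots,\phi_n)$ of complex polynomials in $n$ variables with
$\deg\phi_j\le\delta_j$, and let $V(\Phi)\subseteq\cpx^n$ be the zero set. We
call $\Phi$ {\it regular} if $|V(\Phi)|=\delta_1\cdots\delta_n$ and the
homogeneous parts of degrees $\delta_j$ of the $\phi_j$ have no common zero
except the origin. We call $\Phi$ a {\it grid tuple} if the $\phi_j$ are
univariate polynomials in different variables and $\phi_j$ has exactly
$\delta_j$ distinct roots. The following facts are standard.

\begin{lemma}\label{lem:regular}
Let $\Phi$ be regular and $s\in\N$.
\begin{itemize}
\item[(i)] Every $q\in\cpx[x]_s$ that vanishes on $V(\Phi)$ equals
$\sum_jq_j\phi_j$ with $\deg q_j\le s-\delta_j$.
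\item[(ii)] The number $H_{V(\Phi)}(s)$ depends only on $s$ and
$\delta_1,\ldots,\delta_n$.
\item[(iii)] If $\Phi$ is a grid tuple, then every tuple $\tilde\Phi$ near
$\Phi$ is regular, and its zeros tend to those of $\Phi$ as $\tilde\Phi\to\Phi$.
If $\tilde\Phi$ and $V(\Phi)$ are real, then so is $V(\tilde\Phi)$.
\end{itemize}
\end{lemma}
\begin{proof}
The top-degree parts form a regular sequence. Hence the quotient of $\cpx[x]$ by
them has the Hilbert series $\prod_j(1+\zeta+\cdots+\zeta^{\delta_j-1})$. Let
$\mc B$ be a monomial basis of this quotient. By induction on $s$, every
$q\in\cpx[x]_s$ is a combination of members of $\mc B$ of degree at most $s$,
plus a sum $\sum_jq_j\phi_j$ as in (i). So $\mc B$ spans the functions on every
finite subset of $V(\Phi)$, and $|V(\Phi)|\le|\mc B|=\prod_j\delta_j$. Since
equality holds, $\mc B$ is linearly independent on $V(\Phi)$. This proves (i)
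and (ii).

The condition on the top-degree parts is open, and it alone gave the bound on
the number of zeros. The zeros of a grid tuple are nondegenerate. By the
implicit function theorem, $\tilde\Phi$ has exactly one zero near each of them.
In the real case, this zero equals its conjugate by uniqueness. This proves
(iii).
\end{proof}

\subsection{Sums of uniform variables}
Let $W_{n,D}$ be the sum of $n$ independent random variables, each uniform on
$\{0,1,\ldots,D\}$. For real $M\ge1$, define the quantile
\begin{equation}\label{eq:kappa}
\kappa_{n,D}(M)\coloneqq\max\{k\in\N:\ \Pr[W_{n,D}\ge k]\ge1/M\}.
\end{equation}
By symmetry, $\kappa_{n,D}(M)\ge Dn/2$ when $M\ge2$.

\begin{lemma}\label{lem:kappa}
It holds that $\kappa_{n,D}(M)-Dn/2\le\sqrt{D(D+2)\,n\ln M/6}$. The ratio of the
two sides tends to $1$ if $D$ is fixed, $M\to\infty$ and $\ln M=o(n)$.
\end{lemma}
\begin{proof}
For one summand $U$, the product formula for $\sinh$ gives
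\[
\mathbb E\,e^{s(U-D/2)}=\frac{\sinh((D+1)s/2)}{(D+1)\sinh(s/2)}
=\prod_{\substack{j\ge1\\(D+1)\nmid j}}\Big(1+\frac{(D+1)^2s^2}{4\pi^2j^2}\Big)
\le e^{D(D+2)s^2/24}.
\]
By Chernoff's bound, $\ln\Pr[W_{n,D}\ge Dn/2+u]\le-6u^2/(D(D+2)n)$ for $u\ge0$.
This gives the inequality. The variance of $U$ is $D(D+2)/12$. So, by the
moderate deviation theorem \cite[Theorem~3.7.1]{DZ}, the two sides of the
Chernoff estimate are asymptotically equivalent when $u/\sqrt n\to\infty$ and
$u/n\to0$. This gives the limit.
\end{proof}

\section{Upper bounds for the relaxation order}\label{sec:upper}

A branch has exactly $n$ equations in $n$ variables, whatever the number of
constraints. We first show that, generically, every subset of its zeros
interpolates at least as well as a grid does. We then deduce exactness.

\subsection{Interpolation on subsets of a branch}
Let $\delta_1=\cdots=\delta_n=D+1$ with $D\ge1$. We call a regular tuple $\Phi$
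{\it good} if, for all $S\subseteq V(\Phi)$ and $t\in\N$,
\begin{gather}
c_S(t)\le|S|\cdot\Pr[W_{n,D}>t],\label{eq:G1}\\
c_S(t)=0\quad\mbox{whenever}\quad|S|<(D+1)^{(t+1)/D}.\label{eq:G2}
\end{gather}
It is enough to check $t\le Dn$, because $c_S(t)$ is nonincreasing in $t$ and
\eqref{eq:G1} gives $c_S(Dn)=0$. For grids, \eqref{eq:G1} is the inequality of
\cite{NW} and \eqref{eq:G2} is a footprint bound \cite{GH}. We include the short
argument.

\begin{lemma}\label{lem:good}
Every tuple sufficiently near a grid tuple of degrees $D+1$ is good.
\end{lemma}
\begin{proof}
Let $S$ be a subset of the grid. Fix a graded monomial order, and let $\Delta$
be the set of exponents of the standard monomials of the vanishing ideal of $S$.
Then $\Delta$ is a down-set in $\{0,\ldots,D\}^n$, and (see
\cite[Chapter~9]{CLO})
\[
|S|=|\Delta|,\qquad c_S(t)=|\{\alpha\in\Delta:|\alpha|>t\}|.
\]
The Harris--FKG inequality \cite{FKG} says that a down-set and an up-set in a
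product of chains are nonpositively correlated under the uniform measure. For
$\Delta$ and $\{|\alpha|>t\}$, this is \eqref{eq:G1}.

If $c_S(t)>0$, then $\Delta$ contains some $\alpha$ with $|\alpha|\ge t+1$, and
all exponents below it. By convexity, $s+1\ge(D+1)^{s/D}$ on $[0,D]$. Hence
$|S|\ge\prod_j(\alpha_j+1)\ge(D+1)^{(t+1)/D}$, which proves \eqref{eq:G2}.

Finally, $H_S(t)$ is the rank of a matrix that is continuous in the points of
$S$, so it does not drop when they move slightly. The claim now follows from
Lemma~\ref{lem:regular}(iii).
\end{proof}

\begin{prop}\label{prop:generic}
Suppose $n_i\le n/2$ and $m_i\ge n_i$ for all $i$. Fix $d_f\ge2$ and $d\ge1$,
and let $D=d+d_f-2$. For a generic GNEP with $\deg f_i\le d_f$ and
$\deg b_{i,j}\le d$, every $\Phi_J$ is a good tuple of degrees $D+1$.
\end{prop}
\begin{proof}
The good tuples form a constructible set. Indeed, consider a tuple together with
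a list of $(D+1)^n$ distinct zeros. Goodness then means that a resultant is
nonzero and that finitely many rank inequalities hold. By Chevalley's theorem,
the projection that forgets the list has a constructible image.

Fix label sets $J_i$ with $|J_i|=n_i$, and allow complex data. The tuple
$\Phi_J$ is a regular function of the data wherever all $A_{i,J_i}$ are
invertible. So the data with a good $\Phi_J$ form a constructible set $\mc C$. We
show that $\mc C$ has a Euclidean interior point.

List the scalar variables as $\xi_1,\ldots,\xi_n$, player by player. Let $\pi$
be the cyclic shift of $[n]$ by $\max_in_i$. Since $\max_in_i\le n/2$, the
variables $\xi_j$ and $\xi_{\pi(j)}$ belong to different players. Choose
univariate polynomials $u$ and $\gamma$ of degrees $d_f-1$ and $d$ such that
$u\gamma$ has simple roots. Let $\eta\ne0$. For each $j$, give the owner of
$\xi_{\pi(j)}$ the cost term $\eta\,\xi_{\pi(j)}u(\xi_j)$ and the constraint
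$\eta\,\xi_{\pi(j)}+\gamma(\xi_j)\ge0$. Take these as the constraints labeled by
$J$, and choose the others arbitrarily. The entries of $\Phi_J$ are then
\[
u(\xi_j)\big(\gamma(\xi_j)+\eta\,\xi_{\pi(j)}\big),\qquad j\in[n].
\]
For small $\eta$, Lemma~\ref{lem:good} shows that these data are interior to
$\mc C$.

A constructible set with an interior point contains the complement of the zero
set of a nonzero polynomial. The real zeros of that polynomial form a proper
algebraic subset of the real data. There are finitely many $J$, so the proof is
complete.
\end{proof}

\subsection{Exactness of the relaxations}

\begin{theorem}\label{thm:exact}
Let $\Phi$ be a real good tuple of degrees $D+1$. Let $\Psi$ consist of at most
$\ell$ real polynomials of degree at most $\rho$, and let
$F=\{x\in\re^n:\Phi(x)=0,\ \Psi(x)\ge0\}$. Suppose the integers $t$ and $k$
satisfy
\[
t\ge\kappa_{n,D}(2\ell+4),\qquad t\ge D\log_{D+1}(2|F|+1),\qquad 2k>2t+\rho.
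\]
Then every feasible $y$ of \eqref{eq:mom} agrees on $\re[x]_{2k-1}$ with a
probability measure on $F$. In particular, \eqref{eq:mom} is infeasible if
$F=\emptyset$.
\end{theorem}
\begin{proof}
The equations $L_\phi^{(k)}[y]=0$ give $\langle q\phi,y\rangle=0$ whenever
$\deg(q\phi)\le2k-1$. Extend the functional to complex polynomials by linearity.
By Lemma~\ref{lem:regular}(i), it annihilates every polynomial of degree at most
$2k-1$ that vanishes on $V(\Phi)$. So there are $\mu_v\in\cpx$ such that
\[
\langle q,y\rangle=\sum_{v\in V(\Phi)}\mu_v\,q(v)\qquad(q\in\re[x]_{2k-1}).
\]
The left side is real. After replacing $\mu_v$ by
$(\mu_v+\overline{\mu_{\bar v}})/2$, we may assume
$\mu_{\bar v}=\overline{\mu_v}$. Let $S=\{v:\mu_v\ne0\}$ and $c=c_S(t)$.

Let $E$ be the real vector space of functions $\varphi:S\to\cpx$ with
$\varphi(\bar v)=\overline{\varphi(v)}$. Its dimension is $|S|$. Since $S$ is
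closed under conjugation, the restrictions of $\re[x]_t$ form a subspace $E_t$
of dimension $H_S(t)$. For $\psi\in\{1\}\cup\Psi$, consider the real quadratic
form
\[
Q_\psi(\varphi)=\sum_{v\in S}\mu_v\,\psi(v)\,\varphi(v)^2\qquad(\varphi\in E).
\]
For $q\in\re[x]_t$ we have $\deg(\psi q^2)\le2k-1$, so
$Q_\psi(q)=\langle\psi q^2,y\rangle\ge0$. Thus $Q_\psi$ is nonnegative on a
subspace of codimension $c$, and it has at most $c$ negative eigenvalues.

The form $Q_\psi$ is block diagonal, with one block for each real point of $S$
and one for each conjugate pair. In $Q_1$, a pair contributes the block
$2\,\mathrm{Re}(\mu_v\varphi(v)^2)$, which has one negative eigenvalue. So does
a real point with $\mu_v<0$. Hence at most $2c$ points of $S$ are nonreal or
have a negative weight. A real point outside $F$ with a positive weight
contributes a negative eigenvalue to $Q_\psi$ for some $\psi\in\Psi$. There are
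at most $\ell c$ such points. Therefore
\begin{equation}\label{eq:count}
|S|-|\{v\in F:\mu_v>0\}|\le(\ell+2)\,c.
\end{equation}

By \eqref{eq:G1} and the first condition on $t$, we have $c\le|S|/(2\ell+4)$.
Then \eqref{eq:count} gives $|S|\le2|F|$. By \eqref{eq:G2} and the second
condition on $t$, we get $c=0$. Now \eqref{eq:count} says that every point of
$S$ lies in $F$ and has a positive weight. The weights sum to
$\langle1,y\rangle=1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a generic GNEP as in Proposition~\ref{prop:generic}, with at most $m$
constraints in total. Let $J\in\mc P$, $|\mc K_J|\le K$,
$\rho=\max\{2,d,d_f-1\}$ and
\[
k\ge\max\big\{\kappa_{n,D}(2m+2n+6),\ \lceil D\log_{D+1}(2K+1)\rceil\big\}
+\lfloor\rho/2\rfloor+1.
\]
Consider minimizing or maximizing $\theta$ over $\mc K_J$, with or without one
extra constraint $\theta\ge c$ or $\theta\le c$. For every $\Theta$, the
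relaxation of order $k$ is exact. For generic $\Theta$, each of its optimizers
satisfies flat truncation with rank one.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:exact} with $\ell=m+n+1$, taking for $t$ the maximum in
the statement. This gives exactness. For generic $\Theta$, the function $\theta$
is injective on the finite set $\mc K_J$. An optimal $y$ then agrees with one
point evaluation on $\re[x]_{2k-1}$, so $\rank M_s[y]=1$ for all $s\le k-1$.
Finally, $k-1\ge t\ge Dn/2\ge D\ge\lceil(D+1)/2\rceil=d_1$.
\end{proof}

\section{GNEPs that need high relaxation orders}\label{sec:lower}

In this section we assume \eqref{eq:dims}, and all objectives are quadratic. Fix
$d\ge1$ and let $\bar d=\max\{d,2\}$. The constraints of the players $i<N$ have
degree at most $d$, and those of player $N$ have degree at most $\bar d$. Open
sets refer to these degree bounds. The case $d=1$ is used only in
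Subsection~\ref{ssc:active}. Let $p=n-1$ and write $x=(w,z)$, where $w\in\re^p$
and $z=x_N\in\re$.

\subsection{Games whose branches contain a grid}
Let $T=\{0=t_0<t_1<\cdots<t_d\}$, and define
\[
G=T^p,\qquad\gamma(s)=\prod_{b=1}^d(t_b-s),\qquad R=1+t_d^{\bar d}.
\]
Let $h_1,\ldots,h_\ell\in\re[w]_2$ have no zeros on $G$, and let
\[
F=\{v\in G:\ h_l(v)>0\ \mbox{for all}\ l\in[\ell]\}.
\]
By \eqref{eq:dims}, $n_i\le p/2$. As in the proof of
Proposition~\ref{prop:generic}, there is a permutation $\pi$ of $[p]$ such that
$w_j$ and $w_{\pi(j)}$ belong to different players. Let $I_i$ be the set of $j$
such that player $i$ owns $w_{\pi(j)}$. For $\eta>0$, consider the GNEP
\begin{equation}\label{eq:model}
\begin{aligned}
\mbox{F}_i\ (i<N):\ &\left\{\begin{array}{cl}
\min\limits_{x_i}&\sum_{j\in I_i}\big(\tfrac{\eta}{2}w_{\pi(j)}^2+w_{\pi(j)}w_j\big)\\
\st&g_j\coloneqq\eta\,w_{\pi(j)}+\gamma(w_j)\ge0\quad(j\in I_i),
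\end{array}\right.\\
\mbox{F}_N:\ &\left\{\begin{array}{cl}
\min\limits_{z}&z^2/2\\
\st&\eta z+h_l(w)\ge0\quad(l\in[\ell]),\\
&\eta z+R\pm w_j^{\bar d}\ge0\quad(j\in[p]),\qquad1\pm z\ge0.
\end{array}\right.
\end{aligned}
\end{equation}
It has $\ell+3n-1$ constraints. It has $\ell+2n$ branches, one for each
constraint of player $N$. The pLME $\lambda_j$ of $g_j$ is the same on all
branches, and $\eta\lambda_j=w_j+\eta\,w_{\pi(j)}$. The pLME of player $N$ is a
nonzero multiple of $\partial_zf_N$.

Now consider any GNEP with the same dimensions, numbers of constraints and
degree bounds. We keep the notation $g_j$ and $\lambda_j$. We call this GNEP
{\it $\eps$-close} if the following hold.
\begin{itemize}
\item It is strongly convex, $A_i$ is invertible for $i<N$, and $A_N$ has no
zero entry.
\item For some $\eta>0$, the coefficients of $\eta\lambda_j$, $g_j$ and
$\partial_zf_N$ differ by less than $\eps$ from those of $w_j$, $\gamma(w_j)$
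and $z$, respectively.
\item The coefficients of the constraints of player $N$ differ by less than
$\eps$ from those of $h_l$, $R\pm w_j^{\bar d}$ and $1\pm z$, respectively.
\end{itemize}
The $\eps$-close GNEPs form an open set, which contains \eqref{eq:model} for
$\eta<\eps$. For small $\eps$, Lemma~\ref{lem:regular}(iii) applies to the
system
\begin{equation}\label{eq:tilde}
\eta\lambda_jg_j=0\ \ (j\in[p]),\qquad\partial_zf_N=0.
\end{equation}
Its solutions are real points $\tilde v$, one for each $v\in G$, and
$\tilde v\to(v,0)$ as $\eps\to0$. Since $\gamma(0)>0$ and $t_1>0$, we have
\begin{equation}\label{eq:signs}
\lambda_j(\tilde v)=0<g_j(\tilde v)\ \ \mbox{if}\ v_j=0,\qquad
g_j(\tilde v)=0<\lambda_j(\tilde v)\ \ \mbox{if}\ v_j\ne0.
\end{equation}

A {\it face} of $G$ is a set $G'=T_1\times\cdots\times T_p$, where each $T_j$ is
$\{0\}$, $T\setminus\{0\}$ or $T$. Its {\it length} is
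$\len(G')=\sum_j(|T_j|-1)$.

\begin{prop}\label{prop:game}
Let $G'$ be a face, let $\mu$ be a probability vector on $G'$, and let $k\ge1$.
Suppose that, for every $l\in[\ell]$,
\begin{equation}\label{eq:pd}
\sum_{v\in G'}\mu_v\,h_l(v)\,q(v)^2>0\quad
\mbox{for all $q\in\re[w]_{k-1}$ with $q|_{G'}\ne0$}.
\end{equation}
If $\eps$ is small enough, every $\eps$-close GNEP has the following properties.
\begin{itemize}
\item[(i)] The set of GNEs and every branch are equal to
$\{\tilde v:v\in F\}$.
\item[(ii)] The vector $y=\sum_{v\in G'}\mu_v[\tilde v]_{2k}$ is feasible for
the relaxation of order $k$ of every branch.
\end{itemize}
\end{prop}
\begin{proof}
(i) Let $(w,z)$ be feasible and let $\varrho=\max_j|w_j|$. The constraints of
player $N$ are linear in $z$. Hence there is a constant $C$, independent of
$\eps$, with
\[
|z|\le1+C\eps(1+|z|+\varrho^{\bar d}),\qquad
\varrho^{\bar d}\le R+C\eps(1+|z|+\varrho^{\bar d}).
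\]
If $4C\eps\le1$, adding these gives $|z|+\varrho^{\bar d}\le2R+3$. So all
feasible points lie in a fixed box.

Let $x=(w,z)$ be a KKT point. It satisfies $\lambda_jg_j=0$ for all $j$, so $w$
is within $o(1)$ of some $v\in G$ as $\eps\to0$. The $h_l$ have no zeros on $G$,
so feasibility forces $v\in F$. The constraints near $h_l$ and
$R\pm w_j^{\bar d}$ are then inactive. Suppose the constraint near $1-z$ is
active. Then it is the only active constraint of player $N$, its derivative in
$z$ is near $-1$, and $\partial_zf_N(x)$ is near $1$. Its multiplier is thus
negative, which is impossible. The same argument excludes $1+z$. So
$\partial_zf_N(x)=0$, the point $x$ solves \eqref{eq:tilde}, and $x=\tilde v$.

Conversely, let $v\in F$. At $\tilde v$, the constraints of player $N$ hold
strictly and each of its pLMEs vanishes. By \eqref{eq:signs}, $\tilde v$ lies in
every branch. By convexity, the KKT points are the GNEs.

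(ii) The vector $y$ comes from a probability measure. At every point of its
support, all equations of every branch hold. So do all inequalities, except
possibly the constraints $\tilde h_l\ge0$ near the $h_l$. These are nonconstant,
so it suffices to show that
\begin{equation}\label{eq:loc}
\sum_{v\in G'}\mu_v\,\tilde h_l(\tilde v)\,q(\tilde v)^2\ge0
\qquad(q\in\re[x]_{k-1}).
\end{equation}

Let $\tilde G'=\{\tilde v:v\in G'\}$. For each $j$, take $\eta\lambda_j$, $g_j$
or $\eta\lambda_jg_j$, according to whether $T_j$ is $\{0\}$, $T\setminus\{0\}$
or $T$. This polynomial has degree at most $|T_j|$, because the objectives are
quadratic. Together with the affine polynomial $\partial_zf_N$, we obtain a
tuple near a grid tuple with the zero set $G'\times\{0\}$. By
Lemma~\ref{lem:regular}(iii) and \eqref{eq:signs}, it is regular and its zero
set is $\tilde G'$. Lemma~\ref{lem:regular}(ii) gives
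\begin{equation}\label{eq:sameH}
H_{\tilde G'}(k-1)=H_{G'}(k-1).
\end{equation}
Choose $q_1,\ldots,q_H\in\re[w]_{k-1}$ that restrict to a basis of
$\re[w]_{k-1}|_{G'}$. For small $\eps$ they stay independent on $\tilde G'$. By
\eqref{eq:sameH}, they span $\re[x]_{k-1}|_{\tilde G'}$. In this basis, the
matrix of the form in \eqref{eq:loc} tends to the matrix of the form in
\eqref{eq:pd}, which is positive definite. This proves \eqref{eq:loc}.
\end{proof}

\subsection{Cuts that the relaxation does not detect}
Let $G'=T_1\times\cdots\times T_p$ be a face. A {\it $k$-cap} of $G'$ is a set
\[
\{v\in G':\ r_1(v_1)+\cdots+r_p(v_p)\ge k\},
\]
where each $r_j:T_j\to\{0,\ldots,|T_j|-1\}$ is a bijection.

\begin{lemma}\label{lem:cap}
Let $\sigma_1,\ldots,\sigma_\ell\in\re[w]_2$ be nonnegative. Suppose that, for
each $l$, the zeros of $\sigma_l$ on $G'$ lie in a $k$-cap. Let $\mu$ be a
positive probability vector on $G'$. Then, for all small $\tau>0$, the
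polynomials $h_l=\sigma_l-\tau$ satisfy \eqref{eq:pd}. They have no zeros on
$G$, and $F$ consists of the points of $G$ at which no $\sigma_l$ vanishes.
\end{lemma}
\begin{proof}
Fix a $k$-cap, given by $r=(r_1,\ldots,r_p)$. The Newton polynomials
\[
B_\alpha(w)=\prod_{j=1}^p\ \prod_{s\in T_j,\ r_j(s)<\alpha_j}(w_j-s),
\qquad0\le\alpha_j<|T_j|,\quad|\alpha|\le k-1,
\]
span $\re[w]_{k-1}|_{G'}$. For $v\in G'$, we have $B_\alpha(v)\ne0$ exactly when
$r(v)\ge\alpha$ entrywise. Let $q=\sum c_\alpha B_\alpha$ be nonzero on $G'$, and
choose a minimal $\alpha$ with $c_\alpha\ne0$. At the point $v$ with
$r(v)=\alpha$, we get $q(v)=c_\alpha B_\alpha(v)\ne0$. This point lies outside
the cap.

It follows that each form $\sum_v\mu_v\sigma_l(v)q(v)^2$ is positive definite on
$\re[w]_{k-1}|_{G'}$. This persists when $\sigma_l$ is replaced by
$\sigma_l-\tau$ with $\tau$ small. The last claims hold once $\tau$ is below all
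positive values of the $\sigma_l$ on $G$.
\end{proof}

\subsection{The constructions}
If the zero sets of the $\sigma_l$ cover $G$, then the game has no GNE. The first
cover uses parallel hyperplanes.

\begin{theorem}\label{thm:few}
There is a nonempty open set of strongly convex GNEPs with $(d+3)n-d$
constraints and no GNE, such that the relaxation of every branch is feasible at
all orders $k\le\lceil d(n-1)/2\rceil$. More generally, for every face $G'$ and
every $k\le\lceil\len(G')/2\rceil$, the uniform measure on
$\{\tilde v:v\in G'\}$ gives a feasible vector of order $k$.
\end{theorem}
\begin{proof}
Let $T=\{0,1,\ldots,d\}$, and take the $dp+1$ polynomials
\[
\sigma_l=(w_1+\cdots+w_p-l)^2,\qquad l=0,1,\ldots,dp.
\]
Their zero sets cover $G$. In any face $G'$, each $T_j$ is an interval of
integers. Let $r_j(s)=s-\min T_j$. On the zeros of $\sigma_l$ in $G'$, the sum
$\sum_jr_j(v_j)$ has a constant value $c$. For the reversed bijections, the sum
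is $\len(G')-c$. So these zeros lie in a $\lceil\len(G')/2\rceil$-cap. Apply
Lemma~\ref{lem:cap} and Proposition~\ref{prop:game}. There are finitely many
faces, so one $\tau$ and one $\eps$ serve for all of them.
\end{proof}

\begin{example}
Take three scalar players and $d=2$. Player $1$ solves
\[
\min_{w_1}\ \tfrac{\eta}{2}w_1^2+w_1w_2\quad\st\quad
\eta w_1+(1-w_2)(2-w_2)\ge0,
\]
and player $2$ solves the same problem with the indices exchanged. These two
players are in equilibrium at nine points near $\{0,1,2\}^2$. The constraints of
player $3$ include
\[
|z|\le1,\qquad\eta z+(w_1+w_2-l)^2\ge\tau\quad(l=0,\ldots,4).
\]
For $0<\eta\ll\tau\ll1$, they exclude all nine points. However, no nonzero
affine function on the $3\times3$ grid is supported on one antidiagonal. So the
relaxations of order $2$ are feasible.
\end{example}

With more constraints, we can cover $G$ by smaller caps.

\begin{theorem}\label{thm:many}
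Let $1\le k\le d(n-1)$, $P=\Pr[W_{n-1,d}\ge k]$ and $\beta=d^2+d+1$. There is a
nonempty open set of strongly convex GNEPs with at most $2dn^{\beta}/P$
constraints and no GNE, such that the relaxation of every branch is feasible at
all orders up to $k$.
\end{theorem}
\begin{proof}
Let $t_0=0$ and $t_b=n^{b-1}$ for $b\in[d]$. Each $s\in\{0,\ldots,d\}^p$ defines
a $k$-cap $C_s$ of $G$ through the bijections
\[
r_j(t_b)=(b+s_j)\bmod(d+1).
\]
If $s$ is uniformly random, each fixed $v\in G$ lies in $C_s$ with probability
$P$. Choose $L=\lfloor p\ln(d+1)/P\rfloor+1$ independent vectors $s$. The
expected number of uncovered points is $(d+1)^p(1-P)^L<1$. So some $L$ caps
cover $G$. Note that $L\le dn/P$.

Next we cover each chosen cap by zero sets of quadratics. For $v\in C_s$, let
\[
\sigma_{s,v}(w)=\sum_{c=0}^d\Big(\sum_{j:\,s_j=c}w_j-\sum_{j:\,s_j=c}v_j\Big)^2.
\]
For $w\in G$, the sum $\sum_{j:\,s_j=c}w_j$ is an integer in $[0,n^d)$. Since
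$p<n$, its digits in base $n$ tell how often each of $t_1,\ldots,t_d$ occurs
among these coordinates. So the $d+1$ sums determine $\sum_jr_j(w_j)$. Hence the
zeros of $\sigma_{s,v}$ on $G$ include $v$ and lie in $C_s$. Moreover, for a
fixed $s$ there are at most $n^{d(d+1)}$ different polynomials $\sigma_{s,v}$.

We have obtained $\ell\le dn^\beta/P$ quadratics whose zero sets cover $G$.
Apply Lemma~\ref{lem:cap} and Proposition~\ref{prop:game} with $G'=G$ and the
uniform measure. The number of constraints is $\ell+3n-1\le2dn^\beta/P$, since
$n\ge3$ and $\beta\ge3$.
\end{proof}

The last construction has many equilibria. It carries the single-vertex cut of
\cite{Che,KLM} over to games.

\begin{theorem}\label{thm:K}
Let $1\le r\le n-1$ and $\chi\ge1$. There is a nonempty open set of strongly
convex GNEPs with $3n+1$ constraints and exactly $(d+1)^r-1$ GNEs, such that the
following holds. For every branch and every $\Theta\succ0$ of condition number at
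most $\chi$, no relaxation of \eqref{eq:theta} of order $k\le dr$ is exact.
\end{theorem}
\begin{proof}
Let $a=\sqrt{3\chi}$, $T=\{0,a,\ldots,da\}$ and $G'=T^r\times\{0\}^{p-r}$.
Choose a positive probability vector $\mu$ on $G'$ with
$\sum_v\mu_v\|v\|^2\le1$. Let
\[
h_1=\|w\|^2-\tau,\qquad h_2=a/2-(w_{r+1}+\cdots+w_p).
\]
The set $\{0\}$ is a $dr$-cap of $G'$, for the decreasing bijections. By
Lemma~\ref{lem:cap}, $h_1$ satisfies \eqref{eq:pd} with $k=dr$ when $\tau$ is
small. So does $h_2$, which is positive on $G'$ and negative on $G\setminus G'$.
Thus Proposition~\ref{prop:game} applies, with $F=G'\setminus\{0\}$.

Scale $\Theta$ so that its eigenvalues lie in $[1,\chi]$. For small $\eps$,
independently of $\Theta$, the feasible vector $y$ satisfies
\[
\langle\theta,y\rangle\le\chi\sum_{v\in G'}\mu_v(1+\|\tilde v\|^2)<3\chi=a^2.
\]
On the other hand, $\theta(\tilde v)\ge1+\|\tilde v\|^2>a^2$ for every $v\in F$.
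So the relaxation of order $dr$ is not exact, and neither is any lower one.
\end{proof}

\begin{remark}
The bound of Theorem~\ref{thm:few} does not depend on the absence of equilibria.
Take $T$ as in the last proof, $G'=G$ and $\sigma_l=(\sum_jw_j-la)^2$ for
$0\le l<dp$. Only the corner $(da,\ldots,da)$ survives, so the GNE is unique.
With $\mu$ concentrated near the origin, the same estimate shows that no order
$k\le\lceil d(n-1)/2\rceil$ is exact for any $\Theta$ of condition number at most
$\chi$.
\end{remark}

\section{The worst-case relaxation order}\label{sec:worst}

\subsection{Matching the bounds}
For a GNEP $\Gamma$, let $\ord(\Gamma)$ be the smallest order at which the
relaxation of \eqref{eq:theta} is exact for all $J\in\mc P$ and all
$\Theta\succ0$. Fix $(n_1,\ldots,n_N)$ and $d$. Let $\omega(m,K)$ be the smallest
$k$ with the following property. For all $m_i\ge n_i$ with $\sum_im_i\le m$, a
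generic GNEP $\Gamma$ with $\deg f_i\le2$ and $\deg b_{i,j}\le d$ satisfies
\[
\max_{J\in\mc P}|\mc K_J|\le K\quad\Longrightarrow\quad\ord(\Gamma)\le k.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:dims}, $d\ge2$, $m\ge(d+3)n$ and $0\le K<(d+1)^n$. Then
\begin{align}
\omega(m,K)&\le\max\big\{\kappa_{n,d}(3m),\
\lceil d\log_{d+1}(2K+1)\rceil\big\}+d,\label{eq:up}\\
\omega(m,K)&>\max\big\{d(n-1)/2,\ d\log_{d+1}(K+1)-d\big\}.\label{eq:low1}
\end{align}
If $m\ge2dn^\beta$, where $\beta=d^2+d+1$, then also
\begin{equation}\label{eq:low2}
\omega(m,K)>\kappa_{n-1,d}\big(m/(2dn^\beta)\big).
\end{equation}
The lower bounds remain valid if only strongly convex GNEPs are considered.
\end{theorem}
\begin{proof}
For \eqref{eq:up}, apply Theorem~\ref{thm:upper} with $D=\rho=d$. Here
$2n+6\le m$ and $\lfloor d/2\rfloor+1\le d$.

A nonempty open set does not lie in a proper algebraic subset. So each open set
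of Section~\ref{sec:lower} gives a lower bound for $\omega$.
Theorem~\ref{thm:few} gives the first term of \eqref{eq:low1}. For the second
term, let $r=\min\{n-1,\lfloor\log_{d+1}(K+1)\rfloor\}$. Then
$r\ge\log_{d+1}(K+1)-1$, and $\omega(m,K)>dr$. The latter is trivial for $r=0$
and follows from Theorem~\ref{thm:K} otherwise. Finally, let $k$ be the right
side of \eqref{eq:low2}; we may assume $k\ge1$. By \eqref{eq:kappa},
$\Pr[W_{n-1,d}\ge k]\ge2dn^\beta/m$. So the games of Theorem~\ref{thm:many} have
at most $m$ constraints.
\end{proof}

The same quantile appears in \eqref{eq:up} and \eqref{eq:low2}, with arguments
that differ by a polynomial factor in $n$. Substituting Lemma~\ref{lem:kappa}
gives the following.

\begin{corollary}\label{cor:asym}
Under the assumptions of Theorem~\ref{thm:main}, fix $d$ and let $n\to\infty$.
Then
\[
\omega(m,K)=\max\{dn/2,\ d\log_{d+1}(K+1)\}+O(\sqrt{n\ln m}).
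\]
Suppose further that $K\le(d+1)^{n/2}$, $m\ge n^{\beta+1}$ and $\ln m=o(n)$.
Then
\[
\sqrt{1-\frac{\beta\ln n}{\ln m}}-o(1)\ \le\
\frac{\omega(m,K)-dn/2}{\sqrt{d(d+2)\,n\ln m/6}}\ \le\ 1+o(1).
\]
In particular, the ratio tends to $1$ if $\ln m/\ln n\to\infty$.
\end{corollary}

\begin{example}
Take $100$ scalar players, $d=2$ and $m=1000$. Lemma~\ref{lem:kappa} gives
$\kappa_{100,2}(3000)\le132$. Hence $100\le\omega(m,K)\le134$ for all
$K\le3^{50}$. In contrast, Theorem~\ref{thm:K} gives
$\omega(m,3^{99}-1)\ge199$.
\end{example}

\subsection{Comparison with active set enumeration}\label{ssc:active}
The number of possible active sets, as counted in \cite[Table~1]{CNTZ}, is
$|\mc A|=\prod_i\sum_{j=0}^{n_i}\binom{m_i}{j}$. A branch treats many active sets
at once, because it keeps the products $\lambda_{i,j}g_{i,j}$. One may try to
lower the order by splitting only some of these products.

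A {\it subbranch} is obtained from \eqref{eq:branch} by replacing some entries
of $\Phi_J$ with one of their two factors. A family of subbranches of $\mc K_J$
is {\it exhaustive} if each of the $2^n$ ways of selecting one factor from every
product extends the replacements made in some member. The branch itself is such
a family. So are the leaves of any branching tree on the complementarity
equations.

\begin{theorem}\label{thm:active}
Assume \eqref{eq:dims}. Consider GNEPs with quadratic objectives, linear
constraints for the players $i<N$, and constraints of degree at most two for
player $N$. There is a nonempty open set of such GNEPs that are strongly convex,
have no GNE, and satisfy
\[
|\mc P|=3n,\qquad|\mc A|=(3n+1)2^{n-1},
\]
with the following property. Take any exhaustive family of subbranches of any
one branch, and an infeasible moment relaxation for each member. Then the moment
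matrices have at least $2^{n-1}$ rows in total, even if the linear equations are
used to eliminate variables. If all orders are at most $k$, then the family has
at least $2^{n+1-2k}$ members.
\end{theorem}
\begin{proof}
Take the games of Theorem~\ref{thm:few} with $d=1$. Player $N$ has $3n$
constraints and each other player has $n_i$, which gives $|\mc P|$ and
$|\mc A|$. Discard the members of the family that force the constraint of player
$N$ to be active. Suppose a remaining member keeps $r$ of the $p$ products
$\lambda_jg_j$. It agrees with $2^r$ of the $2^p$ selections in which the pLME of
player $N$ is chosen. Hence $\sum2^r\ge2^p$, where the sum is over the remaining
members.

The replacements in such a member determine a face $G'$ of length $r$. By
\eqref{eq:tilde} and \eqref{eq:signs}, all its equations hold at $\tilde v$ for
$v\in G'$. By Theorem~\ref{thm:few}, its relaxation can be infeasible only at an
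order $k\ge\lceil r/2\rceil+1$. So $r\le2k-2$, which gives the bound on the
number of members.

At least $r$ variables remain after elimination. So the number of rows of the
moment matrix is at least
\[
\binom{r+k}{k}=\sum_{j}\binom rj\binom kj
\ge1+2\sum_{j=1}^{\lceil r/2\rceil}\binom rj\ge2^r.
\]
Summing over the members completes the proof.
\end{proof}

\subsection{Binary optimization}
Let $\omega_{01}(m,K)$ be the smallest order at which \eqref{eq:mom} is exact
for every problem with a linear objective, the equations $x_j^2=x_j$
$(j\in[n])$, at most $m$ inequalities of degree at most two, and at most $K$
feasible points. No genericity is assumed here.

\begin{corollary}\label{cor:cube}
For $m\ge(n+1)^2$ and $0\le K<2^n$, it holds that
\begin{align*}
\omega_{01}(m,K)&\le\max\big\{\kappa_{n,1}(2m+4),\
\lceil\log_2(2K+1)\rceil\big\}+2,\\
\omega_{01}(m,K)&>\max\big\{\kappa_{n,1}\big(m/(n+1)^2\big),\
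\lfloor\log_2(K+1)\rfloor\big\}.
\end{align*}
The upper bound holds for every $m$.
\end{corollary}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:good} and Theorem~\ref{thm:exact}.
For the lower bound, use Lemma~\ref{lem:cap} with $p=n$ and $T=\{0,1\}$. By
\eqref{eq:pd}, the measure $\mu$ itself gives a feasible vector of order $k$.

Let $k=\kappa_{n,1}(m/(n+1)^2)$ and $P=\Pr[W_{n,1}\ge k]$. As in
Theorem~\ref{thm:many}, the cube is covered by at most $(n+1)/P$ $k$-caps. On
the cube, $\sum_jr_j(x_j)$ is an affine function. So each cap is the union of
the zero sets of at most $n+1$ squares of affine functions. This gives an
infeasible problem with at most $m$ inequalities and a feasible relaxation of
order $k$.

The second term is essentially the example of \cite{Che,KLM}. Let
$r=\lfloor\log_2(K+1)\rfloor\ge1$, and use $h_1$ and $h_2$ from
Theorem~\ref{thm:K} with $a=1$. The minimum of $\sum_jx_j$ is $1$, while a
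measure concentrated near the origin gives a smaller value at order $r$.
\end{proof}

\section{Conclusion and Discussions}\label{sec:con}

We have bounded the order at which the Moment-SOS hierarchy solves the branch
problems of \cite{CNTZ}. Under the assumptions of Theorem~\ref{thm:main}, and
when the numbers of constraints and of KKT points per branch are subexponential,
the worst-case order is $(1+o(1))dn/2$. So the interpolation bound can be
halved, and no further constant factor can be gained, even for generic strongly
convex games.

These are worst-case statements. The open sets in Section~\ref{sec:lower} depend
on small parameters $\tau$ and $\eps$, so they are consistent with the good
numerical performance reported in \cite{CNTZ}. For nonconvex GNEPs, the method
also checks each KKT point by solving the players' own problems.
Theorem~\ref{thm:upper} does not cover that step.

Three questions remain open. First, when $m$ is polynomial in $n$, the factor
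$n^\beta$ in \eqref{eq:low2} leaves the constant in the second-order term
undetermined. For $m\le n^\beta$ we do not know whether that term is needed at
all. Second, our lower bounds use a scalar player who observes at least two
others. For two players of equal dimension we have only the upper bound. Third,
our covers use quadratic right-hand sides. It would be interesting to know
whether purely linear constraints can also force the term $\sqrt{n\ln m}$.

\end{document}
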